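\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\M}{{\cal M}}
\newcommand{\Rmax}{\overline R}
\newcommand{\eps}{\varepsilon}
\newenvironment{pf}{\noindent{\tt Proof}\ }{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Obtaining Bayes Minimax Estimators via Truncation of
Inverse Laplace Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One way to look for a Bayes minimax estimator of a multivariate normal mean is
to solve Stein's differential inequality and invert a Laplace transform. The
inverse usually charges negative prior variances. This paper shows that the
offending part can always be deleted: in every dimension, truncating the mixing
measure never increases the maximum quadratic risk. The same is true of
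multiplication by any nonincreasing log-concave weight. The proof uses a maximum
principle for the exact risk and requires no superharmonicity. We also determine
exactly which weights preserve Stein's inequality in all dimensions, and we show
that completely monotone potentials always lead to positive inverse transforms.
Together these results give a general construction of proper Bayes minimax
estimators.
\end{abstract}

\noindent AMS 2020 subject classifications: Primary 62C20, 62C10; secondary
62C15, 44A10.

\noindent Keywords and phrases: Bayes estimate, complete monotonicity,
log-concavity, maximum principle, minimax estimate, pseudo-Bayes estimate.

\section{Introduction}

For the mean of a multivariate normal distribution, minimax estimators and Bayes
estimators are both easy to write down. It is harder to have the two properties
at once, because the first constrains the risk at every parameter value and the
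second requires an integral representation by a positive measure. This paper
studies an operation which produces the representation without damaging the
maximum risk.

Let $X\sim{\cal N}_k(\theta,I_k)$. Stein \cite{Stein} showed that
$X+\nabla\log m(X)$ is minimax when $\sqrt m$ is superharmonic, under
integrability conditions. The function $m$ need not be a marginal density, and
one then speaks of a pseudo-Bayes estimator (Bock \cite{Bock}). It is the marginal
of a variance mixture of normals exactly when $m(x)=G(\|x\|^2/2)$, with $G$ the
Laplace transform of a positive measure on $[0,1]$. The variable $t$ of this
measure corresponds to the prior variance $(1-t)/t$.

Fourdrinier, Strawderman and Wells \cite{FSW25} propose to solve Stein's
inequality for $G$ and then to invert the transform. Their method applies
provided that the inverse is positive and vanishes for $t>1$, and they describe
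the computations needed for proper priors as intractable. In their Section 4.2
they try $G(s)=s^{2-k}$, whose inverse is a multiple of $t^{k-3}$ on the whole
half-line, and keep only the part on $(0,1)$. They point out that this step is
erroneous, and observe that it nevertheless leads to one of the minimax priors of
Strawderman \cite{Straw}.

We ask whether this error can ever lead to a wrong conclusion. It cannot.
\emph{Whenever $G$ is the Laplace transform of a positive measure on $[0,\infty)$
and the pseudo-Bayes estimator is minimax, the restriction of the measure to
$[0,1]$ gives a generalized Bayes minimax estimator.} The reason has nothing to
do with Stein's inequality. Truncation does not increase the maximum risk,
whatever the value of that maximum may be.

Section 2 fixes the notation. Section 3 proves a comparison theorem for the
maximum risks of spherical shrinkage estimators. Section 4 applies it to variance
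mixtures, where it covers all nonincreasing log-concave weights, and also settles
the positivity of the inverse transform for a large class of equations.
Section 5 contains converse results, which identify the weights that can be used.
Section 6 gives some closing comments.

The closest precedent that we know concerns a single measure. As recalled by
Morris and Lysy \cite{ML}, the James--Stein estimator is formally Bayes for a
uniform prior on variances in $[-1,\infty)$, and deleting the negative variances
gives Stein's harmonic prior. Kubokawa \cite{Kub91} proved that the resulting
estimator dominates the James--Stein estimator. Sufficient conditions on a mixing
density for minimaxity are given by Faith \cite{Faith}, Fourdrinier, Strawderman
and Wells \cite{FSW98} and Maruyama \cite{Mar}, and in terms of inverse Laplace
transforms by Kubokawa \cite{Kub06}. More recently, Maruyama and Matsuda \cite{MM}
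treated the half-Cauchy prior, and Bhagwat, Strawderman and George \cite{BSG}
dilated mixing distributions to obtain proper Bayes minimax multiple shrinkage
estimators. These papers concern specific families or impose shape conditions on
the density. Our comparison holds for an arbitrary mixing measure, so it applies
to any minimax mixture, however its minimaxity was established.

\section{The Model}

Let $X\sim{\cal N}_k(\theta,I_k)$ with $k\ge1$, and let the loss be
$\|\delta-\theta\|^2$. Put $S=\|X\|^2/2$ and $\lambda=\|\theta\|^2/2$. For a
function $a\ge0$ on $(0,\infty)$, denote by $R(\lambda,a)\in[0,\infty]$ the risk of
\[
\delta_a(X)=(1-a(S))\,X,
\]
and let $\Rmax(a)=\sup_{\lambda\ge0}R(\lambda,a)$. The estimator is minimax if and
only if $\Rmax(a)\le k$.

Let $\M$ be the set of nonzero positive measures $\mu$ on $[0,\infty)$ such that
\[
G_\mu(s)=\int e^{-st}\,\mu(dt)<\infty\qquad\forall s>0 .
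\]
By Bernstein's theorem \cite{Widder}, the functions $G_\mu$ are exactly the nonzero
completely monotone functions, that is, those with $(-1)^jG^{(j)}\ge0$ on
$(0,\infty)$ for all $j\ge0$. The probability measure
$P_{\mu,s}(dt)=e^{-st}\mu(dt)/G_\mu(s)$ has mean and variance
\[
a_\mu(s)=-G_\mu'(s)/G_\mu(s),\qquad V_\mu(s)=-a_\mu'(s).
\]
Its moments are nonincreasing in $s$, so $V_\mu$ is bounded on $[1,\infty)$. As
$s\to\infty$, $a_\mu(s)$ tends to the smallest point of the support of $\mu$.
The pseudo-Bayes estimator associated with $m(x)=G_\mu(\|x\|^2/2)$ is
$\delta_{a_\mu}$. If $\mu$ is carried by $[0,1]$, it is the generalized Bayes
estimator for the prior
\begin{equation}\label{prior}
\int{\cal N}_k\Big(0,\frac{1-t}{t}\,I_k\Big)\,t^{-k/2}\,\mu(dt),
\end{equation}
whose marginal is $(2\pi)^{-k/2}m$. Here an atom at $t=1$ gives a point mass at the
origin, and an atom at $t=0$ stands for $(2\pi)^{-k/2}\mu(\{0\})$ times Lebesgue
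measure.

The Laplacian of $z(\|x\|^2/2)$ is $2sz''(s)+kz'(s)$, with $s=\|x\|^2/2$. For a
given $p\in(0,1)$, let
\[
J_\mu=p\,a_\mu+V_\mu/a_\mu ,
\]
with $J_\mu=0$ if $\mu$ is concentrated at $0$. Then
$\Delta m^p=p\,a_\mu\,(2sJ_\mu-k)\,m^p$, so $m^p$ is superharmonic away from the
origin if and only if
\begin{equation}\label{stein}
2s\,J_\mu(s)\le k\qquad\forall s>0 .
\end{equation}
For $p=1/2$ this is Stein's inequality, which is (4.3) in \cite{FSW25}. Other values
of $p$ are needed only in Section 5. Note that \eqref{stein} forces
$a_\mu(s)\to0$, so that $0$ is in the support of $\mu$. If $\mu$ has compact support,
Stein's identity \cite{Stein} gives
\begin{equation}\label{sure}
R(\lambda,2p\,a_\mu)=k+4p\,E\big[a_\mu(S)\,(2S\,J_\mu(S)-k)\big].
\end{equation}

Finally, let $n\ge3$ and $v=s^{1-n/2}$. Then
$2sz''+nz'=2s\,(v')^2\,d^2z/dv^2$. A nonnegative concave function of
$v\in(0,\infty)$ is nondecreasing, and its quotient by $v$ is nonincreasing. Hence,
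for smooth functions on $(0,\infty)$,
\begin{equation}\label{concave}
z\ge0\ \text{ and }\ 2sz''+nz'\le0\quad\Longrightarrow\quad
z'\le0\ \text{ and }\ (s^{n/2-1}z)'\ge0 .
\end{equation}

\section{General Spherical Estimators}

\subsection{The Main Result}

The following theorem says that the maximum risk does not increase if the graph
of a monotone shrinkage function is moved toward the origin, with the inner parts
moved at least as far as the outer parts.

\begin{theorem}\label{compare}
Let $a\ge0$ be nonincreasing and continuously differentiable on $(0,\infty)$, with
$a'$ bounded on $[1,\infty)$. Let $\tau$ be a nondecreasing function on $(0,\infty)$
such that $\tau(s)-s$ is nonnegative and nonincreasing. Then, for every $k\ge1$ and
every $\lambda_0\ge0$,
\[
R(\lambda_0,a\circ\tau)\le\sup_{\lambda\ge\lambda_0}R(\lambda,a).
\]
In particular, $\Rmax(a\circ\tau)\le\Rmax(a)$.
\end{theorem}

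The proof starts by conditioning on $\|X\|$, as Marchand and Perron \cite{MP} do for
a bounded mean. Write $f_k$ for the density of $S$ in dimension $k$ and $E_k$ for the
corresponding expectation, leaving $\lambda$ implicit. Put
\[
\rho_k(s)=\frac{\lambda f_{k+2}(s)}{s f_k(s)},\qquad
r(s)=\frac{f_k(s)}{f_{k+2}(s)} .
\]
We use the following standard facts, proved in Appendix \ref{bessel}. If $g=1-a$ and
the risk is finite, then
\begin{equation}\label{risk}
R(\lambda,a)=2\lambda+2E_k[Sg^2]-4\lambda E_{k+2}[g]
=2\lambda+2\int_0^\infty s\,(g^2-2g\rho_k)\,f_k\,ds .
\end{equation}
If $\phi\in C^1[0,\infty)$ and $\phi'$ has polynomial growth, then
\begin{equation}\label{dl}
\partial_\lambda E_k[\phi]=E_{k+2}[\phi'] .
\end{equation}
Each function $\rho_k$ is nonincreasing in $s$, and
\begin{equation}\label{rho}
0\le\rho_{k+2}\le\rho_k\le\frac{2\lambda}{k},\qquad
r(s)=\frac{k}{2s}+\rho_{k+2}(s),\qquad
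\lim_{\lambda\to\infty}\rho_k(1)=\infty .
\end{equation}
In particular $r$ is decreasing.

\medskip
\begin{pf}
We may assume that $M=\sup_{\lambda\ge\lambda_0}R(\lambda,a)$ is finite.

\emph{Step 1: a path from $a$ to $a\circ\tau$.}
The function $\eta(s)=\tau(s)-s$ is bounded and $1$-Lipschitz. Extend it to $s\le0$
by the constant $\eta(0+)$, and put
\[
\eta_n(s)=\frac1n+(n-1)\int_s^{s+1/n}\eta(y)\,dy .
\]
Then $\eta_n$ is bounded and $C^1$, $\eta_n\ge1/n$, $-1+1/n\le\eta_n'\le0$, and
$\eta_n\to\eta$ pointwise. By Fatou's lemma it is enough to treat $s+\eta_n(s)$. So we
assume that $\tau$ is an increasing $C^1$ diffeomorphism of $\R$, and that
$\zeta(y)=y-\tau^{-1}(y)$ is nonincreasing with $0<l\le\zeta\le L<\infty$.

For $0\le h\le1$, let $\tau_h$ be the inverse of $y\mapsto y-h\zeta(y)$. Then $\tau_0$
is the identity, $\tau_1=\tau$, $\tau_h(s)\ge s+hl$ and $0<\tau_h'\le1$. Put
$g_h=1-a\circ\tau_h$. Differentiating $\tau_h-h\zeta(\tau_h)=s$ in $h$ and in $s$ gives
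\begin{equation}\label{flow}
\partial_hg_h=\omega_h\,g_h',\qquad \omega_h=\zeta\circ\tau_h .
\end{equation}
Here $g_h'\ge0$, and $\omega_h$ is nonincreasing in $s$ with values in $(0,L]$.

Let $U(\lambda,h)=R(\lambda,a\circ\tau_h)$ on $D=[\lambda_0,\infty)\times[0,1]$.
Minkowski's inequality gives $E_k[2Sa^2]\le(\sqrt M+\sqrt k)^2$ for
$\lambda\ge\lambda_0$. Since $0\le a\circ\tau_h\le a$, it also gives
$U\le(\sqrt M+2\sqrt k)^2$. Moreover $U$ is continuous on $D$, by dominated convergence
in \eqref{risk}, because $|g_h|\le1+a$ and $e^\lambda f_k(s)$ is increasing in
$\lambda$.

\emph{Step 2: comparison of the two partial derivatives.}
For $h$ bounded away from $0$, the functions $g_h$ and $g_h'$ are uniformly bounded on
$[0,\infty)$, so we can differentiate \eqref{risk} under the integral sign. Fix
$(\lambda,h)\in D$ with $h>0$, drop the subscript $h$, and set
\[
H=4s\,g'\,(g-\rho_k)\,f_{k+2}.
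\]
By \eqref{flow},
\begin{equation}\label{Uh}
\partial_hU=\int_0^\infty\omega\,r\,H\,ds .
\end{equation}
By \eqref{dl} and the inequality $\rho_{k+2}\le\rho_k$,
\begin{align}
\partial_\lambda U
&=2+2E_{k+2}[g^2+2Sgg']-4E_{k+2}[g]-4\lambda E_{k+4}[g']\nonumber\\
&=2E_{k+2}[(1-g)^2]+4\int_0^\infty s\,g'\,(g-\rho_{k+2})\,f_{k+2}\,ds
\ \ge\ \int_0^\infty H\,ds .\label{Ul}
\end{align}

The function $g-\rho_k$ is nondecreasing. Let
$s_0=\sup\{s>0:g(s)<\rho_k(s)\}$, with $\sup\emptyset=0$. Then $H\le0$ on $(0,s_0)$
and $H\ge0$ on $(s_0,\infty)$. If $0<s_0<\infty$, the monotonicity of $\omega r$ gives
$\omega rH\le\omega(s_0)r(s_0)H$ everywhere, and hence
\begin{equation}\label{transport}
\partial_hU\le\omega(s_0)\,r(s_0)\,\partial_\lambda U .
\end{equation}
If $s_0=\infty$, then $\partial_hU\le0$ by \eqref{Uh}. If $s_0=0$ and
$\partial_\lambda U\le0$, then \eqref{Ul} forces $H=0$. In all cases, therefore,
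\begin{equation}\label{imp1}
\partial_\lambda U\le0\quad\Longrightarrow\quad\partial_hU\le0 .
\end{equation}

Now choose $\lambda_1$ such that $\rho_k(1)>1$ for all $\lambda\ge\lambda_1$. For
these $\lambda$ we have $s_0\ge1$, since $g\le1$. If $s_0$ is finite, then
$\rho_k(s_0)=g(s_0)\le1$, so $r(s_0)\le k/2+1$ by \eqref{rho}. With $C=L(k/2+1)$, we
obtain from \eqref{transport}
\begin{equation}\label{imp2}
\lambda\ge\lambda_1\quad\Longrightarrow\quad
\partial_hU\le C\max(\partial_\lambda U,0).
\end{equation}

\emph{Step 3: the maximum principle.}
For $\eps>0$, the function
\[
U(\lambda,h)-\eps\,(\lambda-\lambda_1)_+-\eps\,(C+1)\,h
\]
attains its maximum on $D$, because $U$ is bounded and continuous. Suppose that $h>0$
at a maximizer. The left derivative in $h$ and the right derivative in $\lambda$ then
give
\[
\partial_hU\ge\eps\,(C+1),\qquad
\partial_\lambda U\le\eps\,{\bf 1}\{\lambda\ge\lambda_1\}.
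\]
This contradicts \eqref{imp1} if $\lambda<\lambda_1$, and \eqref{imp2} otherwise. So
the maximum is attained at $h=0$ and is at most $M$. Letting $\eps\to0$ yields
$U(\lambda_0,1)\le M$.
\end{pf}

\noindent{\bf Remark.}
The supremum in the theorem cannot be dropped. If $a\le1$, then
$R(0,a\circ\tau)>R(0,a)$ unless $a\circ\tau=a$. Thus the result is not a domination
statement.

\subsection{An Example: Translations and Dimension}

The simplest choice, $\tau(s)=s+y$, already has a consequence that is not evident
from the risk formula. Write $\Rmax_k(a)$ to display the dimension.

\begin{corollary}
For a fixed function $a$ as in Theorem \ref{compare}, the ratio $\Rmax_k(a)/k$ is
nonincreasing in $k$. In particular, if $\delta_a$ is minimax in one dimension, it is
minimax in all higher dimensions.
\end{corollary}

\begin{pf}
In dimension $n>k$, choose $k$ coordinates and condition on the others, whose sum of
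squares we call $2y$. On the chosen coordinates, $\delta_a$ is the $k$-dimensional
estimator with shrinkage function $a(\cdot+y)$. By Theorem \ref{compare}, they
contribute at most $\Rmax_k(a)$ to the risk. Averaging over all choices of $k$
coordinates gives $(k/n)\Rmax_n(a)\le\Rmax_k(a)$.
\end{pf}

\section{The Case of Normal Variance Mixtures}

\subsection{The Main Results}

In this section a log-concave function is allowed to vanish. Thus the indicator of
$[0,c]$ is a nonincreasing log-concave weight.

\begin{theorem}\label{trunc}
Let $\mu\in\M$, and let $w:[0,\infty)\to[0,\infty)$ be nonincreasing and log-concave,
with $w\mu\ne0$.
\begin{enumerate}
\item For all $k\ge1$, $b>0$ and $\lambda_0\ge0$,
\[
R(\lambda_0,b\,a_{w\mu})\le\sup_{\lambda\ge\lambda_0}R(\lambda,b\,a_\mu).
\]
In particular, $\Rmax(a_{w\mu})\le\Rmax(a_\mu)$.
\item If $\mu$ satisfies \eqref{stein}, so does $w\mu$, with the same $k$ and $p$.
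\item Suppose that $\delta_{a_\mu}$ is minimax, or that $\mu$ satisfies \eqref{stein}
with $p=1/2$. Then the restriction $\mu_1$ of $\mu$ to $[0,1]$ is nonzero, and its prior
\eqref{prior} gives a generalized Bayes minimax estimator. The prior is proper if and
only if the first condition below holds, and the estimator is admissible if and only
if the second one holds:
\begin{equation}\label{tests}
\int_1^\infty s^{k/2-1}G_\mu(s)\,ds<\infty,\qquad
\int_1^\infty\frac{ds}{s^{k/2}\,G_\mu(s)}=\infty .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{pf}
Let $t_0$ be the smallest point of the support of $\mu$. If $w\mu$ is a point mass, it
sits at $t_0$, because $w$ is nonincreasing. Then
$a_{w\mu}(s)=t_0=\lim_{y\to\infty}a_\mu(s+y)$, and Part 1 follows from Theorem
\ref{compare} and Fatou's lemma. Part 2 holds because \eqref{stein} forces $t_0=0$.

Suppose now that $w\mu$ is not a point mass. Then $V_\mu>0$, and the monotonicity of
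$w$ gives $t_0<a_{w\mu}(s)\le a_\mu(s)$. Hence there is a unique $\tau(s)\ge s$ with
$a_{w\mu}(s)=a_\mu(\tau(s))$, and $\tau'(s)=V_{w\mu}(s)/V_\mu(\tau(s))>0$. We claim
that
\begin{equation}\label{var}
V_{w\mu}(s)\le V_\mu(\tau(s)).
\end{equation}
This follows from the classical two-crossing argument (Karlin and Novikoff \cite{KN},
Whitt \cite{Whitt}). The density $\phi$ of $P_{w\mu,s}$ with respect to
$P=P_{\mu,\tau(s)}$ is proportional to $w(t)e^{(\tau(s)-s)t}$. It is log-concave, so
$\{\phi\ge1\}$ is a nonempty interval, with endpoints $t_1\le t_2\le\infty$. Also,
$\phi-1$ and $t(\phi-1)$ have integral zero under $P$. If $t_2<\infty$, integrating
$(t-t_1)(t-t_2)(\phi-1)\le0$ gives $\int t^2(\phi-1)\,dP\le0$, which is \eqref{var}. If
$t_2=\infty$, the nonnegative function $(t-t_1)(\phi-1)$ has integral zero. It then
vanishes $P$-almost everywhere, and equality holds in \eqref{var}.

Thus $0<\tau'\le1$, and Part 1 is Theorem \ref{compare} applied to $b\,a_\mu$.
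Inequality \eqref{var} also gives $sJ_{w\mu}(s)\le\tau(s)J_\mu(\tau(s))$, which proves
Part 2.

In Part 3, either hypothesis implies $t_0=0$, since $a_\mu\ge t_0>0$ would make the risk
unbounded and violate \eqref{stein}. So $\mu_1\ne0$. Minimaxity follows from Part 1
under the first hypothesis, and from Part 2 and \eqref{sure} under the second. The prior
is proper if and only if its marginal is integrable. By Brown \cite{Brown}, a generalized
Bayes estimator with bounded risk and spherical marginal $\ell(\|x\|)$ is admissible if
and only if $\int_1^\infty u^{1-k}\ell(u)^{-1}du=\infty$. These two criteria are
\eqref{tests} with $G_{\mu_1}$ in place of $G_\mu$. Finally, the ratio
$G_{\mu_1}(s)/G_\mu(s)=P_{\mu,s}([0,1])$ is positive, nondecreasing and at most $1$, so
either function may be used.
\end{pf}

Theorem \ref{trunc} removes the requirement on the support in Corollary 4.1 of
\cite{FSW25}. There remains the requirement that the inverse transform be positive. In
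Theorem 3.1 of \cite{FSW25}, the candidate marginal is $z^2$, where $z$ solves a linear
equation with a chosen potential $\varphi\le0$. Writing $s=u^2/2$ and
$\varphi(u)=-2W(s)$, that equation is
\begin{equation}\label{ode}
2s\,z''+k\,z'+Wz=0,\qquad s>0 .
\end{equation}
The next theorem gives a condition on the potential alone under which no inversion has
to be checked.

\begin{theorem}\label{potential}
Let $k\ge3$, and let $W\not\equiv0$ be completely monotone.
\begin{enumerate}
\item Every positive solution $z$ of \eqref{ode} is completely monotone, so that
$z^2=G_\mu$ for some $\mu\in\M$.
\item The support of $\mu$ is always unbounded. Its restriction to $[0,1]$ always gives
a generalized Bayes minimax estimator.
\item If $\int_0^\infty W(s)\,ds\le k-2$, there is a positive solution with
$z(s)\sim s^{1-k/2}$ as $s\to\infty$. The corresponding minimax estimator is admissible,
and it is proper Bayes when $k\ge5$.
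\end{enumerate}
\end{theorem}

\begin{pf}
Put $z_j=(-1)^jz^{(j)}$ and $W_j=(-1)^jW^{(j)}\ge0$. As usual for radial functions, each
differentiation in $s$ raises the dimension by two. Indeed, \eqref{ode} gives
\[
2s\,z_j''+(k+2j)\,z_j'=-\sum_{i=0}^j\binom ji W_i\,z_{j-i}.
\]
If $z_0,\dots,z_j\ge0$, then \eqref{concave} with $n=k+2j$ shows that
$z_{j+1}=-z_j'\ge0$. By induction, $z=G_\nu$ for some $\nu\in\M$, and Part 1 holds with
$\mu=\nu*\nu$.

Since $Wz\ge0$, the measure $\mu$ satisfies \eqref{stein} with $p=1/2$, so Part 3 of
Theorem \ref{trunc} applies. Write $W=G_\xi$, and suppose that the support of $\nu$ has a
largest point $L$. By uniqueness of Laplace transforms, \eqref{ode} means that
$\xi*\nu=kt\nu-2(t^2\nu)'$ as distributions. The right side is carried by $[0,L]$.
Therefore $\xi$ is concentrated at $0$, and $W$ is a positive constant. But \eqref{ode},
$z''\ge0$ and \eqref{concave} give $W\le-kz'/z\le k(k-2)/(2s)$, a contradiction. This
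proves Part 2.

The hypothesis of Part 3 is the condition of Bargmann \cite{Barg}, and the argument is
the usual one. In the variable $v=s^{1-k/2}$, equation \eqref{ode} reads
$d^2z/dv^2+Qz=0$, where $Q=W/(2s(v')^2)>0$ and
\[
\int_0^\infty v\,Q(v)\,dv=\frac1{k-2}\int_0^\infty W(s)\,ds\le1 .
\]
It is solved by $z=v\,b(v)$ if $b$ is bounded and continuous and
\[
b(v)=1-\int_0^v\Big(1-\frac yv\Big)\,y\,Q(y)\,b(y)\,dy .
\]
On each interval $(0,v_0]$, the right side is a contraction, for the uniform norm, of the
set of continuous functions with values in $[0,1]$. Its fixed points for different $v_0$
agree, and satisfy $0<1-\int_0^vyQ(y)\,dy\le b(v)\le1$. Hence $z>0$, and
$z^2\sim s^{2-k}$ as $s\to\infty$. The last two assertions follow from \eqref{tests}.
\end{pf}

\noindent{\bf Remark.}
Since $\int_0^\infty G_\xi(s)\,ds=\int t^{-1}\xi(dt)$, every measure $\xi\in\M$ with
$\int t^{-1}\xi(dt)\le k-2$ yields a proper Bayes minimax estimator when $k\ge5$. By
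Part 2, the truncation is indispensable for each of them.

\subsection{Examples of Variance Mixture Priors}

\subsubsection{Example 1}

Section 3.2 of \cite{FSW25} uses the potential $W(s)=b/(2s)$. For $k\ge3$ and
$0<b<(k-2)^2/4$, the positive solutions of \eqref{ode} are
\[
z=A_+s^{-\alpha_+}+A_-s^{-\alpha_-},\qquad
\alpha_\pm=\frac{k-2\pm\sqrt{(k-2)^2-4b}}{4},
\]
with $A_\pm\ge0$ not both zero. The function $z^2$ is unbounded at the origin, so it is
not itself a marginal. By Theorem \ref{potential}, the measure on $(0,1)$ with density
\[
\frac{A_+^2\,t^{2\alpha_+-1}}{\Gamma(2\alpha_+)}
+\frac{2A_+A_-\,t^{k/2-2}}{\Gamma(k/2-1)}
+\frac{A_-^2\,t^{2\alpha_--1}}{\Gamma(2\alpha_-)}
\]
gives a generalized Bayes minimax estimator. By \eqref{tests}, its prior is proper exactly
when $A_-=0$ and $b<k(k-4)/4$.

\subsubsection{Example 2}

Consider the generalized beta densities
\[
t^{\alpha-1}(1-t)^{\beta-1}(1-\sigma t)^{-\gamma}\,{\bf 1}_{(0,1)}(t),\qquad
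\alpha,\beta>0,\quad\gamma\ge0,\quad0\le\sigma<1,
\]
studied in Section 4.2.2 of \cite{FSW25}. Let $\Rmax(\alpha,\beta,\gamma,\sigma)$ be the
maximum risk of the Bayes estimator. If $0\le\sigma_1\le\sigma_2\le1$, $c_1,c_2\ge0$ and
$c_1\sigma_1\le c_2\sigma_2$, the weight
\[
w(t)=(1-\sigma_2t)^{c_2}(1-\sigma_1t)^{-c_1}\,{\bf 1}_{[0,1)}(t)
\]
is nonincreasing and log-concave, because the series
$-\log w=\sum_{j\ge1}(c_2\sigma_2^j-c_1\sigma_1^j)t^j/j$ has nonnegative coefficients.
By Theorem \ref{trunc}, in every dimension, $\Rmax(\alpha,\beta,\gamma,\sigma)$ is
nonincreasing in $\beta$ and nondecreasing in $\gamma$ and in $\sigma$. Furthermore,
\begin{equation}\label{beta}
\Rmax(\alpha,\beta,\gamma,\sigma)\le\Rmax(\alpha,\beta-\gamma\sigma,0,0)
\qquad\text{if }\beta>\gamma\sigma .
\end{equation}

A half-Cauchy distribution with scale $A\le1$ for the prior standard deviation corresponds
to $\alpha=(k+1)/2$, $\beta=1/2$, $\gamma=1$ and $\sigma=1-A^2$. Its maximum risk is
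therefore a nonincreasing function of $A\in(0,1]$. For $k=1$, this is the horseshoe
estimator of Carvalho, Polson and Scott \cite{CPS} with global scale $A$.

Maruyama and Matsuda \cite[Theorem 1.1]{MM} proved, with the help of interval arithmetic,
that $\Rmax((k+1)/2,1/2,0,0)=k$ for $k\ge7$. By \eqref{beta}, minimaxity extends without
further computation to all $\beta\ge1/2+\gamma\sigma$, for the same $k$ and $\alpha$. This
includes densities with $\beta<1$, which the argument of \cite{FSW25} does not cover.
Minimaxity also persists when any of these priors is conditioned on the variance exceeding
a given value.

\section{Characterization of the Weights}

We now examine how far the assumptions on $w$ are needed. In this section $w=e^{-\psi}$ is
positive and continuous on $[0,\infty)$. For $0<p<1$, say that $w$ satisfies $(C_p)$ if it
is nonincreasing and
\begin{equation}\label{chord}
\psi(t_2)\le\frac{t_3-t_2}{t_3-t_1}\,\psi(t_1)+\frac{t_2-t_1}{t_3-t_1}\,\psi(t_3)
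\end{equation}
whenever $0\le t_1<t_2<t_3$ and $t_1\le(1-p)\,t_3$. For Stein's exponent $p=1/2$, this
requires log-concavity only along chords whose endpoints are in a ratio of at least $2$.

Say that $w$ \emph{preserves minimaxity at exponent $p$} if, for every $k$, every $c>0$ and
every compactly supported $\mu\in\M$,
\[
\Rmax(2p\,a_\mu)\le k\quad\Longrightarrow\quad\Rmax(2p\,a_{w(\cdot/c)\mu})\le k .
\]
For $p\le1/2$, the estimators in question are the convex combinations of $X$ and
$\delta_{a_\mu}$.

\begin{theorem}\label{converse}
Let $w$ be positive and continuous on $[0,\infty)$.
\begin{enumerate}
\item Fix $p\in(0,1)$. Inequality \eqref{stein} passes from $\mu$ to $w\mu$, for every $k$
and every compactly supported $\mu\in\M$, if and only if $w$ satisfies $(C_p)$.
\item If $w$ preserves minimaxity at exponent $p$, it satisfies $(C_p)$. It preserves
minimaxity at every exponent $p\in(0,1/2]$ if and only if it is nonincreasing and
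log-concave.
\end{enumerate}
\end{theorem}

\begin{pf}
Put $q=1-p$. The necessity in Part 1 is proved in Appendix \ref{necessity}. For the
sufficiency, let $\mu$ satisfy \eqref{stein}. We may assume that it is not concentrated at
$0$, and then $a_\mu>0$ and $V_\mu>0$. Fix $s>0$, write $a=a_\mu(s)$ and $J=J_\mu(s)$, and
consider the polynomial
\[
\Pi(t)=t^2-(J+2qa)\,t+qa^2 .
\]
For $\nu\in\M$, the second moment of $P_{\nu,y}$ is $a_\nu(y)J_\nu(y)+q\,a_\nu(y)^2$. Hence
\begin{equation}\label{quad}
\int\Pi\,dP_{\nu,y}=a_\nu(y)\,\big(J_\nu(y)-J\big)+q\,\big(a_\nu(y)-a\big)^2 ,
\end{equation}
and in particular $\int\Pi\,dP_{\mu,s}=0$. Since $\Pi(0)>0$ and $\Pi(a)=-V_\mu(s)<0$, the
roots of $\Pi$ satisfy $0<t_-<a<t_+$. Therefore $t_-=qa^2/t_+<q\,t_+$.

Let $\ell$ be the affine function which agrees with $\psi$ at $t_-$ and $t_+$, and let
$d(s)\ge0$ be its slope. Every triple containing $t_-$ and $t_+$ is covered by $(C_p)$. So
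$\psi\le\ell$ between the roots and $\psi\ge\ell$ outside them, that is,
$\Pi\,e^{\ell-\psi}\le\Pi$. If $y=s-d(s)>0$, the measure $e^{\ell-\psi}P_{\mu,s}$ is a
multiple of $P_{w\mu,y}$. Thus $\int\Pi\,dP_{w\mu,y}\le0$, and \eqref{quad} yields
\[
2y\,J_{w\mu}(y)\le2s\,J_\mu(s)\le k .
\]
It remains to see that every $y>0$ is obtained in this way. The function $s-d(s)$ is
continuous and at most $s$. As $s\to\infty$, we have $t_+\le J+2qa\to0$ by \eqref{stein}.
For large $s$, the inequality $\ell(1)\le\psi(1)$ then shows that $d(s)$ is bounded. So
$s-d(s)\to\infty$, and the intermediate value theorem completes the proof of Part 1.

For Part 2, suppose that $(C_p)$ fails. By Part 1, there are $k$, $s_0>0$ and a compactly
supported $\mu$ satisfying \eqref{stein} such that the function
\[
F(s)=a_{w\mu}(s)\,\big(2s\,J_{w\mu}(s)-k\big)
\]
is positive at $s_0$. This function is continuous and has at most linear growth. Let $\mu^c$
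be the image of $\mu$ under $t\mapsto ct$. Then $a_{\mu^c}(s)=c\,a_\mu(cs)$ and
$J_{\mu^c}(s)=c\,J_\mu(cs)$. So $\mu^c$ satisfies \eqref{stein}, and
$\Rmax(2p\,a_{\mu^c})\le k$ by \eqref{sure}. On the other hand $w(\cdot/c)\mu^c=(w\mu)^c$,
and \eqref{sure} at $\lambda=s_0/c$ gives
\[
R\big(s_0/c,\,2p\,a_{(w\mu)^c}\big)-k=4pc\,E[F(cS)] .
\]
As $c\to0$, $cS\to s_0$ in $L^2$, so the right side is positive for small $c$. Hence $w$
does not preserve minimaxity at exponent $p$.

Finally, every triple is covered by $(C_p)$ for small $p$. So a weight which satisfies
$(C_p)$ for all $p\le1/2$ is nonincreasing and log-concave. The converse is Part 1 of
Theorem \ref{trunc} with $b=2p$.
\end{pf}

\noindent{\bf Remark.}
For small $c$ the measures $\mu^c$ are carried by $[0,1]$, so the counterexamples come from
actual priors, possibly improper. For instance, the decreasing weight $1/(1+t)$, suitably
dilated, destroys the minimaxity of some generalized Bayes estimator.

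Condition $(C_{1/2})$ does not imply log-concavity. Take
$\psi(t)=t^2+\frac12\min(t,1)$, which is not convex. The second divided difference of $t^2$
is $1$. That of $\min(t,1)$ vanishes unless $t_1<1<t_3$, and it is then at least
$-1/(t_3-t_1)\ge-2$ when $t_1\le t_3/2$. So $(C_{1/2})$ holds.

\section{Concluding Remarks}

The restriction of a mixing measure to nonnegative variances costs nothing in terms of
maximum risk. One may therefore search for minimax procedures among all completely monotone
pseudo-marginals and truncate at the end. Properness and admissibility can be read from the
untruncated function, and complete monotonicity can be guaranteed by the choice of the
potential.

One point is left open. At the single exponent $p=1/2$, we have determined the weights which
preserve Stein's inequality. For the preservation of minimaxity itself at that exponent, we
have shown only that $(C_{1/2})$ is necessary and that it suffices to be nonincreasing and
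log-concave. We do not know whether $(C_{1/2})$ is sufficient.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{On the necessity of condition $(C_p)$}\label{necessity}

Assume that \eqref{stein} passes from $\mu$ to $w\mu$ for every $k$ and every compactly
supported $\mu\in\M$. Put $q=1-p$, and let $Y_\alpha$ denote a gamma variable with shape
$\alpha$ and scale $1$.

\medskip
\noindent\emph{Monotonicity.}
Let $k\ge3$ and $\alpha=(k-2)/(2p)$. The measure $t^{\alpha-1}dt$ satisfies \eqref{stein}
with equality. By Theorem \ref{trunc}, its restriction $\mu$ to $[0,L]$ satisfies
\eqref{stein}, and hence so does $w\mu$. Applying \eqref{concave} to $G_{w\mu}^p$, we see
that
\[
s^\alpha G_{w\mu}(s)/\Gamma(\alpha)=E\big[(w{\bf 1}_{[0,L]})(Y_\alpha/s)\big]
\]
is nondecreasing in $s$. At $s=\alpha/t$ with $0<t<L$, this expression tends to $w(t)$ as
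$k\to\infty$. Since $L$ is arbitrary, $w$ is nonincreasing.

\medskip
\noindent\emph{The chord inequality.}
Suppose that \eqref{chord} fails for a triple with $t_1\le qt_3$. By continuity we may take
$0<t_1<qt_3$. Let $\nu_\eps$ put masses $1,\eps,1$ at $t_1,t_2,t_3$. The probability
$P_{\nu_\eps,x}$ is defined for every real $x$, and we set
$M(\eps)=\sup_{x\in\R}J_{\nu_\eps}(x)$. Integrating $(t-t_1)(t_3-t)$ gives, with
$a=a_{\nu_\eps}(x)$,
\[
J_{\nu_\eps}(x)=t_1+t_3-qa-
\frac{t_1t_3+(t_2-t_1)(t_3-t_2)\,P_{\nu_\eps,x}(\{t_2\})}{a}.
\]
The function $qa+t_1t_3/a$ has its unique minimum at $\sqrt{t_1t_3/q}$, which lies in
$(t_1,t_3)$. Hence $M(0)=t_1+t_3-2\sqrt{qt_1t_3}$. For $\eps>0$, all the values of
$J_{\nu_\eps}$, and its limits $pt_3$ at $-\infty$ and $pt_1$ at $+\infty$, are smaller than
$M(0)$. So $pt_3\le M(\eps)<M(0)$, and $M(\eps)\to M(0)$ as $\eps\to0$ by pointwise
convergence.

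Let $\ell$ be the affine function which agrees with $\psi$ at $t_1$ and $t_3$. Then
$w\nu_\eps=e^{-\ell}\nu_{\kappa\eps}$, where $\kappa=e^{\ell(t_2)-\psi(t_2)}<1$. Therefore
$\sup_xJ_{w\nu_\eps}(x)=M(\kappa\eps)$. Since $M(\kappa^n)\to M(0)>M(1)$, we can fix
$\eps>0$ and a number $M_*$ such that $M(\eps)<M_*<M(\kappa\eps)$. Write $\nu=\nu_\eps$, and
fix $x_0$ with $J_{w\nu}(x_0)>M_*$.

For $N\ge1$, define $\mu_N\in\M$ by its Laplace transform
\[
G_{\mu_N}(s)=s^{-Nt_1}\int e^{-(s-N)(t-t_1)}\,\nu(dt).
\]
Put $x=s-N$, $u=s/N$ and $b(x)=a_\nu(x)-t_1\in(0,t_3-t_1)$. Then
$a_{\mu_N}(s)=Nt_1/s+b(x)$ and $V_{\mu_N}(s)=Nt_1/s^2+V_\nu(x)$, so that
\begin{equation}\label{JN}
\frac{s\,J_{\mu_N}(s)}{N}=p\,\big(t_1+u\,b(x)\big)
+\frac{t_1/N+u^2\,V_\nu(x)}{t_1+u\,b(x)} .
\end{equation}
As $N\to\infty$, this tends to $J_\nu(x)\le M(\eps)$, uniformly for $x$ in bounded sets. For
$-N<x\le0$ we have $u\le1$, and for $x\ge0$ we have $u\le1+x$. In these two ranges,
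\eqref{JN} is at most
\[
pt_3+\frac1N+\frac{V_\nu(x)}{t_1}
\qquad\text{and}\qquad
pt_1+p\,(1+x)\,b(x)+\frac1N+\frac{(1+x)^2\,V_\nu(x)}{t_1},
\]
respectively. Now $V_\nu(x)$ decays exponentially as $|x|\to\infty$, and $b(x)$ does so as
$x\to+\infty$. Since $pt_3\le M(\eps)<M_*$, it follows that $sJ_{\mu_N}(s)\le NM_*$ for all
$s>0$ when $N$ is large. Thus $\mu_N$ satisfies \eqref{stein} with $k=\lceil2NM_*\rceil$. By
Theorem \ref{trunc}, so does its restriction $\tilde\mu_N$ to $[0,t_3+1]$.

Finally, $P_{\mu_N,N+x_0}$ is the law of $T-t_1+Y_{Nt_1}/(N+x_0)$, where
$T\sim P_{\nu,x_0}$ is independent of $Y_{Nt_1}$. It converges weakly to $P_{\nu,x_0}$.
Hence $J_{w\tilde\mu_N}(N+x_0)\to J_{w\nu}(x_0)>M_*$. For large $N$, the measure
$w\tilde\mu_N$ therefore violates \eqref{stein} at $s=N+x_0$. This contradiction completes
the proof of Theorem \ref{converse}. \hfill$\Box$

\subsection{Some facts on Bessel functions}\label{bessel}

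The law of $S$ is a Poisson mixture of gamma laws:
\[
f_k(s)=e^{-\lambda-s}\,s^{k/2-1}\,B_k(\lambda s),\qquad
B_k(y)=\sum_{j=0}^\infty\frac{y^j}{j!\,\Gamma(k/2+j)}
=y^{(2-k)/4}\,I_{(k-2)/2}(2\sqrt y).
\]
Comparing coefficients gives $B_k'=B_{k+2}$ and $B_k=\frac k2B_{k+2}+yB_{k+4}$. It follows
that
\[
\partial_\lambda f_k=f_{k+2}-f_k=-\partial_sf_{k+2}.
\]
Since $f_{k+2}(0)=0$, integration by parts proves \eqref{dl}. Applying
$\theta\cdot\nabla_\theta=2\lambda\,\partial_\lambda$ to the law of $S$ gives
$E[\theta\cdot(X-\theta)\mid S=s]\,f_k=2\lambda\,(f_{k+2}-f_k)$. That is,
$E[\theta\cdot X\mid S=s]=2s\rho_k(s)$, and \eqref{risk} follows on expanding the loss.

Next, $\rho_k(s)=\lambda B_{k+2}(\lambda s)/B_k(\lambda s)$. Let $K_y$ be a random integer
whose probabilities are proportional to the terms of the series $B_k(y)$. Then
\[
\frac{B_{k+2}(y)}{B_k(y)}=E\Big[\frac1{k/2+K_y}\Big],\qquad
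\frac{y\,B_{k+2}(y)}{B_k(y)}=E[K_y].
\]
The family $K_y$ has increasing likelihood ratio in $y$, and $K_y\to\infty$ in probability as
$y\to\infty$. Hence $\rho_k$ is nonincreasing, $\rho_k\le2\lambda/k$, and
$\rho_k(1)=E[K_\lambda]\to\infty$. Differentiating the nonincreasing ratio $B_{k+2}/B_k$
gives $B_{k+4}B_k\le B_{k+2}^2$, so $\rho_{k+2}\le\rho_k$. Dividing the recurrence for $B_k$
at $y=\lambda s$ by $sB_{k+2}(\lambda s)$ gives $r(s)=k/(2s)+\rho_{k+2}(s)$. This proves
\eqref{rho}.

\end{document}
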